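\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{center}
{\Large\textsc{The Optimal Breakdown Point of Decomposable\\[2mm]
Pseudodistances in Finite Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The purpose of this paper is to determine how much robustness can be guaranteed by minimizing a decomposable pseudodistance. We consider finite models on $[0,1]$ with densities bounded by $B$ and pairwise Hellinger affinities at most $e^{-\kappa/2}$. An estimator is said to break down when contamination makes it miss the true parameter. For fixed $\kappa\ge\ln2$ and $B\to\infty$, the best breakdown point that can be guaranteed in all such models is asymptotic to $\kappa/\ln B$, even if the pseudodistance is designed for the model. A slightly modified likelihood attains this value. For the $\min\mathfrak R_\alpha$-estimators of Broniatowski, Toma and Vajda, with the best $\alpha$, the corresponding value is $\kappa/(e\ln B)$. In this sense they can be improved by the factor $e$ and by no more. Pairwise tests, in contrast, tolerate a contamination that does not depend on $B$. Finally, for smooth one-parameter models on the line and under a differentiability assumption, we show that a pseudodistance given by one formula for all densities cannot improve the gross error sensitivity of maximum likelihood uniformly over invertible transformations of the observations.
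\end{abstract}

\section{Introduction}

Many robust estimators in parametric models minimize a criterion that depends on the data through one sample average for each parameter value. Such a criterion requires no density estimate. Examples are the density power divergences of Basu et al.\ (1998) and the related criteria of Jones et al.\ (2001) and Fujisawa and Eguchi (2008). Broniatowski, Toma and Vajda (2011) describe this structure through the notion of a decomposable pseudodistance. They give up invariance under sufficient transformations of the observations, and study a family $\mathfrak R_\alpha$ whose estimators have bounded influence functions in several classical models. Their definition admits many other pseudodistances, and one may ask how much more robust the best of them is.

Existing answers concern particular families. Maronna (1976) bounds the breakdown point of a class of affine equivariant M-estimators in terms of the dimension. Roy et al.\ (2023) give lower bounds for the breakdown points of minimum S-divergence estimators. Roy et al.\ (2026) find the best trade-off between variance and breakdown point among the generalized alpha-beta divergences. In these works, breakdown means that the estimate approaches the boundary of the parameter space. The cost of using an additive criterion has also been studied for semiparametric efficiency (Dimitriadis et al.\ (2020)) and for decoding (Abbe and Zheng (2010)). On the other hand, procedures built from pairwise comparisons are robust in very general models; see Huber (1965), Yatracos (1985), Birg\'e (2006) and Baraud et al.\ (2017).

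Here we optimize over all decomposable pseudodistances, with no assumption of smoothness, locality or equivariance. We work with finite models on $[0,1]$ whose densities are bounded by $B$ and have pairwise affinities at most $e^{-\kappa/2}$. The breakdown point is the largest contamination under which the true parameter is still recovered. For fixed $\kappa\ge\ln2$ and $B\to\infty$, the worst cases over these models are as follows.
\begin{center}
\begin{tabular}{ll}\hline
Method & Breakdown point\\\hline
$\mathfrak R_\alpha$, with the best $\alpha$ for the model & $\sim\kappa/(e\ln B)$\\
best decomposable pseudodistance for the model & $\sim\kappa/\ln B$\\
pairwise tests (classical) & $\ge(1-e^{-\kappa/2})/2$\\\hline
\end{tabular}
\end{center}
The main point is the upper bound in the second row. It comes from an explicit model, whose members may be taken almost mutually singular, in which no decomposable pseudodistance is appreciably more robust than maximum likelihood. This is a worst-case statement about separated models. It does not exclude much better behaviour in a given smooth family.

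Section 2 contains the definitions and a general obstruction to robustness. Section 3 treats the likelihood and the power criteria. The least favourable model is constructed in Section 4, where the sharp asymptotics are deduced. Section 5 gives a local counterpart for smooth one-parameter models, under a differentiability assumption on the pseudodistance.

\section{Decomposable pseudodistances and breakdown points}

Let $\mathcal P=\{P_\theta:\theta\in\Theta\}$ be a model on $[0,1]$ with positive Lebesgue densities $p_\theta$. Integrals with no measure indicated are Lebesgue integrals. The affinity of two laws with densities $p,g$ is $\int\sqrt{pg}$. We denote by $\mathcal M(B,\kappa)$ the class of finite models with at least two elements such that
\begin{equation}
0<p_\theta\le B,\qquad \int\sqrt{p_\theta p_{\theta'}}\le e^{-\kappa/2}\quad\text{for }\theta\ne\theta'.
\end{equation}

Following Broniatowski, Toma and Vajda (2011), a decomposable pseudodistance is a nonnegative functional
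\[
\mathfrak D(P_\theta,Q)=\mathfrak D^0(P_\theta)+\mathfrak D^1(Q)+\int\rho_\theta\,\dd Q
\]
such that $\mathfrak D(P_\theta,P_{\theta'})=0$ exactly when $\theta=\theta'$. We absorb $\mathfrak D^0(P_\theta)$ into $\rho_\theta$. The estimator then minimizes $\int\rho_\theta\,\dd Q$, and
\begin{equation}\label{proper}
\Delta(\theta,\theta'):=\int(\rho_{\theta'}-\rho_\theta)\,\dd P_\theta>0\quad\text{for }\theta\neq\theta'.
\end{equation}
Thus $\rho$ is a strictly proper scoring rule on $\mathcal P$ (Gneiting and Raftery (2007)). Conversely, in a finite model any integrable functions satisfying (\ref{proper}) define a decomposable pseudodistance, with $\mathfrak D^1(Q)=-\min_\theta\int\rho_\theta\,\dd Q$.

\begin{definition}
The breakdown point $\eps^*(\mathfrak D,\mathcal P)$ of a criterion $\mathfrak D$ is the supremum of the $\eps\in[0,1)$ with the following property. For every $\theta$ and every probability measure $H$ for which the integrals exist, $\theta$ is the only minimizer of the criterion at $Q=(1-\eps)P_\theta+\eps H$.
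\end{definition}

This is a population version of the $\delta$-breakdown point of Chen et al.\ (2018), with $\delta$ the separation of the model. In $\mathcal M(B,\kappa)$, missing the true parameter means an error of at least $1-e^{-\kappa/2}$ in total variation, because $\int\min(p,g)\le\int\sqrt{pg}$.

The same inequality gives the classical guarantee for pairwise tests (Devroye and Lugosi (2001)). For each pair, take the set $S=\{p_\theta>p_{\theta'}\}$ and prefer the law whose probability of $S$ is closer to $Q(S)$. Contamination changes the probability of $S$ by at most $\eps$. Hence the true parameter wins all its comparisons when $\eps<(1-e^{-\kappa/2})/2$.

For a decomposable pseudodistance, suppose that $\Delta(\theta,\theta')\ge D>0$ and $\sup_x[\rho_\theta(x)-\rho_{\theta'}(x)]\le K$ for all $\theta\ne\theta'$. Then $\int(\rho_{\theta'}-\rho_\theta)\,\dd Q\ge(1-\eps)D-\eps K$, so that
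\begin{equation}\label{DK}
\eps^*(\mathfrak D,\mathcal P)\ge\frac{D}{D+K}.
\end{equation}
Upper bounds will come from the following notion, an averaged form of the cycles used in cyclical monotonicity (Rockafellar (1966)).

\begin{definition}
An $\eps$-cycle in $\mathcal P$ consists of probability measures $F_\theta$, random parameters $\theta_0,\dots,\theta_N$ and random probability measures $H_0,\dots,H_{N-1}$ with bounded densities. The random objects take finitely many values, $\theta_N$ has the same law as $\theta_0$, and $\theta_{\tau+1}\ne\theta_\tau$ always. Moreover, $Q_\tau=(1-\eps)P_{\theta_\tau}+\eps H_\tau$ satisfies
\begin{equation}\label{cycle}
\E[Q_\tau\mid\theta_\tau]=F_{\theta_\tau},\qquad
\E[Q_\tau\mid\theta_{\tau+1}]=F_{\theta_{\tau+1}},\qquad 0\le\tau<N.
\end{equation}
\end{definition}

\begin{theorem}\label{thcycle}
Suppose that $\mathcal P$ has an $\eps$-cycle and that its densities are bounded away from zero. Then $\eps^*(\mathfrak D,\mathcal P)\le\eps$ for every decomposable pseudodistance $\mathfrak D$.
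\end{theorem}

\textit{Proof.} Each $\rho_\theta$ is $P_\theta$-integrable, hence Lebesgue integrable, so the integrals below exist. Put $G(\theta)=\int\rho_\theta\,\dd F_\theta$. By (\ref{cycle}),
\[
\sum_{\tau=0}^{N-1}\E\int(\rho_{\theta_{\tau+1}}-\rho_{\theta_\tau})\,\dd Q_\tau
=\sum_{\tau=0}^{N-1}\bigl[\E G(\theta_{\tau+1})-\E G(\theta_\tau)\bigr]=0.
\]
Hence there are $\theta\ne\theta'$ and $H$ for which the affine function
\[
t\mapsto\int(\rho_{\theta'}-\rho_\theta)\,\dd\bigl[(1-t)P_\theta+tH\bigr]
\]
is nonpositive at $t=\eps$. It is positive at $t=0$ by (\ref{proper}), and therefore negative for all $t>\eps$. \hfill$\square$

\medskip
The failure also occurs in samples. If the data come from the last mixture with $t>\eps$, the law of large numbers shows that, almost surely, the estimate differs from $\theta$ for all large sample sizes.

\section{The likelihood and the power criteria}

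\subsection{Lower bounds for the breakdown point}

For $\eta>0$, let $\mathfrak K_\eta$ be the Kullback--Leibler divergence computed after adding $\eta$ to both densities. It is decomposable, with
\begin{equation}\label{floor}
\rho_\theta(x)=-\ln(p_\theta(x)+\eta)-\eta\int\ln(p_\theta+\eta).
\end{equation}
For $\alpha>0$, the $\min\mathfrak R_\alpha$-estimator minimizes $\int\rho_\theta\,\dd Q$ with
\begin{equation}\label{renyi}
\rho_\theta(x)=-p_\theta^\alpha(x)/\|p_\theta\|^\alpha,
\end{equation}
where $\|\cdot\|$ is the norm of $L_{1+\alpha}$. For $\alpha=0$ it is the maximum likelihood estimator.

\begin{theorem}\label{thlower}
Fix $\kappa>0$ and take $\alpha=\eta=1/\ln B$. As $B\to\infty$, uniformly over $\mathcal P\in\mathcal M(B,\kappa)$,
\[
\eps^*(\mathfrak K_\eta,\mathcal P)\ge\frac{\kappa-o(1)}{\ln B},\qquad
\eps^*(\mathfrak R_\alpha,\mathcal P)\ge\frac{\kappa-o(1)}{e\ln B}.
\]
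\end{theorem}

\textit{Proof.} Write $p=p_\theta$ and $g=p_{\theta'}$ with $\theta\neq\theta'$. For $t>0$ put
\[
I(t)=\int\Bigl[(p+\eta)\ln\frac{p+\eta}{tg+\eta}-p+tg\Bigr].
\]
We first bound $I(t)$ uniformly in $t$. Subadditivity of the square root and the Cauchy--Schwarz inequality give
\[
\Bigl(\int\sqrt{(p+\eta)(tg+\eta)}\Bigr)^2
\le\Bigl[\sqrt t\,(e^{-\kappa/2}+\sqrt\eta)+\sqrt\eta\,(1+\sqrt\eta)\Bigr]^2
\le(t+\sqrt\eta)A_\eta,
\]
where $A_\eta=(e^{-\kappa/2}+\sqrt\eta)^2+\sqrt\eta(1+\sqrt\eta)^2$. Put $\beta=1+\eta$. Jensen's inequality for the density $(p+\eta)/\beta$ yields
\[
I(t)\ge-\beta\ln A_\eta-\beta\ln(t+\sqrt\eta)+2\beta\ln\beta+t-1.
\]
Since $y-\beta\ln y\ge\beta-\beta\ln\beta$ for $y>0$, we obtain
\begin{equation}\label{kap}
I(t)\ge\kappa_\eta:=-\beta\ln A_\eta-\sqrt\eta,
\end{equation}
and $\kappa_\eta\to\kappa$ as $\eta\downarrow0$.

For (\ref{floor}) we have $\Delta(\theta,\theta')=I(1)$ and $\rho_\theta-\rho_{\theta'}\le\beta\ln(1+B/\eta)\sim\ln B$. The first assertion follows from (\ref{DK}).

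For (\ref{renyi}), note that $1\le\|p_\theta\|\le B^\alpha$. Hence $-B^\alpha\le\rho_\theta\le0$, and we may take $K=B^\alpha=e$. Put $W=\int pg^\alpha/\|g\|^\alpha$. Then $\Delta(\theta,\theta')=\|p\|-W$, which is nonnegative by H\"older's inequality.

Let $\varphi(y)=y^{1+\alpha}/(\alpha(1+\alpha))$. For $\alpha\le1$,
\[
\varphi''(y)=y^{\alpha-1}\ge(y+\eta)^{\alpha-1}\ge\frac{\eta^\alpha}{y+\eta},
\]
and the right side is the second derivative of $\eta^\alpha(y+\eta)\ln(y+\eta)$. Comparing the Taylor remainders of these two functions and choosing $t=W/\|g\|$, we get
\begin{align*}
\eta^\alpha I(t)&\le\int\bigl[\varphi(p)-\varphi(tg)-\varphi'(tg)(p-tg)\bigr]\\
&=\frac{\|p\|^{1+\alpha}-W^{1+\alpha}}{\alpha(1+\alpha)}
\le\frac{\|p\|^\alpha}{\alpha}\,\Delta(\theta,\theta').
\end{align*}
By (\ref{kap}), for large $B$ we have $\Delta(\theta,\theta')\ge\alpha\eta^\alpha B^{-\alpha^2}\kappa_\eta=(\kappa-o(1))/\ln B$. Now (\ref{DK}) gives the second assertion. \hfill$\square$

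\subsection{An upper bound for power criteria}

The factor $e$ in Theorem \ref{thlower} cannot be removed by another choice of $\alpha$, nor by another way of combining the integrals that appear in $\mathfrak R_\alpha$.

\begin{definition}
A power criterion has the form $\Psi\bigl(\int p_\theta^\alpha\,\dd Q,\int p_\theta^{1+\alpha}\bigr)$, where $\alpha>0$ and $\Psi$ is nonincreasing in its first argument.
\end{definition}

This covers $\mathfrak R_\alpha$, the density power divergences, the H\"older scores of Kanamori and Fujisawa (2014) with a nonincreasing generator, and the criteria of Roy et al.\ (2026) with $\alpha>0$ and second index equal to one.

\begin{theorem}\label{thpower}
Let $0<\kappa<\kappa'$. For all large $B$ there is a two-point model in $\mathcal M(B,\kappa)$ in which the likelihood and every power criterion have breakdown point at most $\kappa'/(e\ln B)$.
\end{theorem}

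\textit{Proof.} Fix $\nu$ with $\kappa<\ln\nu<\kappa'$, and define on $[0,1]$
\[
T(x)=\min\Bigl\{\nu x,\frac{\nu(1-x)}{\nu-1}\Bigr\},\qquad
f(x)=\frac1{(x+\delta)\ln(1+1/\delta)}.
\]
The map $T$ preserves Lebesgue measure, so $f$ and $f\circ T$ are equimeasurable densities. Since $T(x)\le\nu x$, we have $f\le\nu\,f\circ T$. Also $\int_0^{1/\nu}f\circ T=1/\nu$. By the Cauchy--Schwarz inequality on $[0,1/\nu]$ and on $[1/\nu,1]$, their affinity is at most $\nu^{-1/2}+(\int_{1/\nu}^1f)^{1/2}$. Fix $\delta$ so small that this is less than $e^{-\kappa/2}$.

Put $R=\ln B$ and $\omega=e^{-R^2}$. Define $p$ and $g$ on $[0,1-2\omega]$ by rescaling $f$ and $f\circ T$ to this interval, each with total mass $1-\omega B-\omega^2$. Divide the rest of $[0,1]$ into intervals $S_1,S_2$ of length $\omega$. Set $(p,g)=(B,\omega)$ on $S_1$ and $(p,g)=(\omega,B)$ on $S_2$. For large $B$ this model belongs to $\mathcal M(B,\kappa)$. Outside $S_1\cup S_2$ we have $p\le\nu g$ and $p\le C$, for a constant $C\geq1$ independent of $B$.

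The densities $p$ and $g$ are equimeasurable. Hence a power criterion can strictly prefer $p$ at $Q$ only if $\int(p^\alpha-g^\alpha)\,\dd Q>0$. With $K=B^\alpha-\omega^\alpha$,
\[
\int p\,(p^\alpha-g^\alpha)\le(1-\nu^{-\alpha})C^\alpha+\omega BK
\le\alpha C^\alpha\ln\nu+\omega BK,
\]
while $p^\alpha-g^\alpha=-K$ on $S_2$. Contaminating $p$ by the uniform law on $S_2$ shows that
\begin{equation}\label{ratio}
\eps^*\le\omega B+\frac{\alpha C^\alpha\ln\nu}{e^{\alpha R}-e^{-\alpha R^2}}.
\end{equation}

If $\alpha\ge R^{-3/2}$, the denominator is at least $e^{\alpha R}(1-e^{-\sqrt R})$, and
\[
\alpha e^{-\alpha(R-\ln C)}\le\frac{1}{e(R-\ln C)}.
\]
If $\alpha<R^{-3/2}$, the denominator is at least $1-e^{-\alpha R^2}\ge\alpha R^{3/2}(1-e^{-\sqrt R})$, by concavity. So (\ref{ratio}) is at most $(\ln\nu+o(1))/(eR)$, uniformly in $\alpha>0$. For the likelihood, the same argument with $\ln(p/g)$ in place of $p^\alpha-g^\alpha$ gives $\eps^*\le\omega B+\ln\nu/(R+R^2)$. \hfill$\square$

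\section{A least favourable model}

We now construct a model in $\mathcal M(B,\kappa)$ with a $(1/k)$-cycle, where $k$ is close to $(\ln B)/\kappa$. Each $F_\theta$ is an equal mixture of $k$ components. In a typical step of the cycle, every component is spread over a set larger by a factor $\nu$ close to $e^\kappa$. In the same step, the contamination concentrates the most diffuse component by a factor of roughly $\nu^k$.

The difficulty is the separation. Two laws that differ only in the newly concentrated component would be within $1/k$ of each other. We therefore encode the new component in the direction in which all the others are spread.

\subsection{A family of uniform laws}

Fix $\ln2\le\kappa<\kappa'$. Let $q$ be the largest power of $2$ not exceeding $e^\kappa$, and let $\F$ be the field with $q$ elements. Since $q^2\ge2q>e^\kappa$, there is an integer $m\ge2$ with $q^{-1}+q^{-m}<e^{-\kappa/2}$. Choose positive integers $c,r$ such that $\nu:=q^c/r$ satisfies $\kappa<\ln\nu<\kappa'$. Then $r<q^{c-1}$ and
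\begin{equation}\label{gamma}
\gamma:=\max\{\nu^{-1/2},\,q^{-1}+q^{-m}\}<e^{-\kappa/2}.
\end{equation}

Elements of $\F^c$ are columns. For positive integers $h,n$, put
\[
\mathcal A=(\F^c)^h\times\F^{c\times n},\quad
\mathcal Y=(\F^c)^h\times\F^{1\times m},\quad
\mathcal Z=(\F^{1\times c}\setminus\{0\})\times\F^{n\times m}.
\]
We write their elements as $a=(a_1,\dots,a_h,a_*)$, $y=(y_1,\dots,y_h,y_*)$ and $z=(\zeta,Z)$. For each $\zeta$, fix a set $S_\zeta$ of $r$ columns annihilated by $\zeta$.

A \textit{word} is a sequence $v=(v_1,\dots,v_t)$ of letters $v_i\in\F^{1\times n}$, with $0\le t\le h$. For such a word define
\[
\pi_v(a)=(a_{t+1},\dots,a_h,b),\qquad b=a_*-\sum_{i\le t}a_iv_i .
\]
In particular $\pi_\emptyset(a)=a$. For $\xi=(a_{t+1},\dots,a_h,b)$, let $\mu(v,\xi,z)$ be the uniform law on the set
\begin{equation}\label{set}
\Bigl\{y\in\mathcal Y:\ y_i\in a_i+S_\zeta\ \text{ for } i>t,\quad
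y_*=\zeta\Bigl(b+\sum_{i\le t}y_iv_i\Bigr)Z\Bigr\}.
\end{equation}
This set occupies the fraction $q^{-m}\nu^{-(h-t)}$ of $\mathcal Y$. The translate of a law $\mu$ by $u\in\mathcal Y$ is denoted by $\mu\oplus u$. The variable $z$ acts as a random linear hash function, in the sense of Carter and Wegman (1979).

\begin{lemma}\label{lem}
\textup{(a)} If $a$ is uniform on $\mathcal A$ and the word $v'$ extends $v$, then for every $z$
\[
\E\bigl[\mu(v,\pi_v(a),z)\mid\pi_{v'}(a)\bigr]=\mu(v',\pi_{v'}(a),z).
\]
\textup{(b)} Suppose that $v\ne v'$, or that $v=v'$, $u=u'$ and $\xi\ne\xi'$. Then the affinity of $\mu(v,\xi,z)\oplus u$ and $\mu(v',\xi',z)\oplus u'$, averaged over $z\in\mathcal Z$, is at most $\gamma$.

\noindent\textup{(c)} The affinity of $\mu(v,\xi,z)\oplus u$ and the uniform law on $\mathcal Y$ is at most $\gamma$.
\end{lemma}

\textit{Proof.} (a) First let $v$ be empty and let $v'$ have length $t$. A point with law $\mu(\emptyset,a,z)$ is given by $y_i=a_i+\sigma_i$ and $y_*=\zeta a_*Z$, with independent $\sigma_i$ uniform on $S_\zeta$.

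The map $a\mapsto(a_1,\dots,a_t,\pi_{v'}(a))$ is a bijection. So, given $\pi_{v'}(a)$, the columns $a_1,\dots,a_t$ are independent and uniform. The same then holds for $y_1,\dots,y_t$, independently of $y_{t+1},\dots,y_h$. Since $\zeta y_i=\zeta a_i$, we also have $y_*=\zeta(b+\sum_{i\le t}y_iv'_i)Z$. This is the required law. The general case follows from the tower property, because $\pi_{v'}(a)$ is a function of $\pi_v(a)$.

(b) The affinity of the uniform laws on sets $S,S'$ is $|S\cap S'|/\sqrt{|S||S'|}$. If the words have different lengths, the cardinalities differ by a factor at least $\nu$, and the affinity is at most $\nu^{-1/2}$.

Let $v\ne v'$ have the same length $t$. Outside a proportion at most $q^{-m}$ of the $z$, some row $(v_i-v_i')Z$ is nonzero. For a uniform point $y$ of the first translated set, the scalars $\zeta y_1,\dots,\zeta y_t$ are independent and uniform. Membership in the second set prescribes the value of $\sum_{i\le t}(\zeta y_i)(v_i-v_i')Z$, and so has probability at most $1/q$. The average affinity is at most $q^{-1}+q^{-m}$.

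Finally, let $v=v'$, $u=u'$ and $\xi\neq\xi'$. The sets meet only if $\zeta(a_i-a_i')=0$ for all $i>t$ and $\zeta(b-b')Z=0$. A fixed nonzero column is annihilated by a proportion $(q^{c-1}-1)/(q^c-1)<1/q$ of the $\zeta$. A fixed nonzero row is annihilated by a proportion $q^{-m}$ of the $Z$. Hence the sets meet for a proportion at most $q^{-1}+q^{-m}$ of the $z$.

(c) By the size of (\ref{set}), this affinity is at most $q^{-m/2}\le1/q$. \hfill$\square$

\subsection{Construction of the model}

\begin{theorem}\label{thmodel}
Let $\ln2\le\kappa<\kappa'$. There is $\eta>0$ such that, for all large $B$, some model $\mathcal P\in\mathcal M(B,\kappa)$ has step function densities with $\eta\le p_\theta\le B$ and has an $\eps$-cycle with $\eps\le\kappa'/\ln B$. Consequently,
\[
\eps^*(\mathfrak D,\mathcal P)\le\frac{\kappa'}{\ln B}
\]
for every decomposable pseudodistance $\mathfrak D$ on this model.
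\end{theorem}

\textit{Proof.} Keep $q,m,c,\nu,\gamma$ as above. Fix an integer $J\ge2$ with $(1+1/J)\ln\nu<\kappa'$. For an integer $L\ge2$, put
\[
k=JL,\qquad N=(J+1)k,\qquad t_0=cJ+1,\qquad h=cJ+L.
\]
The integer $n$ is chosen in Step 1, and $L$ in Step 5.

\medskip
\textit{Step 1: the parameters.} For $l\in\mathbb Z$ and $s\in\mathbb Z/k\mathbb Z$, take independent uniform variables $a^l\in\mathcal A$ and $u_{s,l}\in\mathcal Y$. We call the $u_{s,l}$ shifts. Let $\tau(s,l)$ be the integer in $[lL-k,lL)$ congruent to $s$ modulo $k$. The shift $u_{s,l}$ is \textit{known at time $\tau$} if $\tau(s,l)<\tau$.

Write $\tau=jL+t$ with $0\le t<L$. All the shifts $u_{s,j}$ are known at time $\tau$. The shifts that become known between $\tau$ and $\tau+1$ are exactly
\begin{equation}\label{new}
u_{s,j+1},\dots,u_{s,j+J},\qquad s=\tau\bmod k.
\end{equation}
Define the record
\[
C_\tau=\bigl(\tau\bmod N;\ a^{j+1},\dots,a^{j+J};\ \text{the }u_{s,l}\text{ known at time }\tau\text{ with }j\le l\le j+J\bigr),
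\]
in which the shifts are listed by $(s,l-j)$. Which entries are present depends only on $\tau\bmod k$. Note that $a^j$ is independent of $C_\tau$.

We encode $C_\tau$ by a word $v^\tau$ of length $t_0+t\le h$. Its first $t_0$ letters are a fixed injective encoding of $C_{jL}$. For $1\le i\le t$, letter $t_0+i$ is a fixed injective encoding of the $J$ shifts that become known between $jL+i-1$ and $jL+i$. Such encodings exist if
\[
N\,q^{cJ(h+n)}\,|\mathcal Y|^{k(J+1)}\le q^{nt_0}
\qquad\text{and}\qquad|\mathcal Y|^J\le q^n .
\]
Both inequalities hold for large $n$, since $t_0=cJ+1$ and $|\mathcal Y|$ does not depend on $n$. Fix such an $n$. Then the word and the record determine each other, and $v^{\tau+1}$ extends $v^\tau$ when $t<L-1$.

Put
\[
\theta_\tau=(C_\tau,\xi_\tau),\qquad\xi_\tau=\pi_{v^\tau}(a^j),
\]
and let $\Theta$ be the finite set of all values taken by these variables. The law of $\theta_\tau$ has period $N$. Also $\theta_{\tau+1}\ne\theta_\tau$, because the record contains $\tau\bmod N$.

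\medskip
\textit{Step 2: the laws.} For the moment the sample space is
\[
\Omega=(\mathbb Z/k\mathbb Z)\times\mathcal Z\times\mathcal Y^{J+1}.
\]
The copies of $\mathcal Y$, called blocks, are numbered modulo $J+1$. Under $F_{\theta_\tau}$ the pair $(s,z)$ is uniform. Given $(s,z)$, the blocks are independent, and for $j\le l\le j+J$ block $l$ has the law
\begin{equation}\label{F}
\begin{cases}
\mu(v^\tau,\xi_\tau,z)\oplus u_{s,j}&\text{if }l=j,\\
\mu(\emptyset,a^l,z)\oplus u_{s,l}&\text{if }l>j\text{ and }u_{s,l}\text{ is known at time }\tau,\\
\text{uniform on }\mathcal Y&\text{otherwise.}
\end{cases}
\end{equation}
This depends only on the value of $\theta_\tau$, since $\tau\bmod N$ determines $j$ modulo $J+1$.

Let $P_{\theta_\tau}$ be $F_{\theta_\tau}$ conditioned on $s\ne\tau\bmod k$. Define $Q_\tau$ in the same way as $F_{\theta_\tau}$, except that the shifts (\ref{new}) are also treated as known in (\ref{F}). This changes only the component $s=\tau\bmod k$. Hence
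\begin{equation}\label{contam}
Q_\tau=\Bigl(1-\frac1k\Bigr)P_{\theta_\tau}+\frac1kH_\tau
\end{equation}
for a probability measure $H_\tau$.

\medskip
\textit{Step 3: the identities (\ref{cycle}).} We check them for each fixed $(s,z)$. The shifts (\ref{new}) are uniform, mutually independent and independent of $\theta_\tau$. Averaging a law over all its translates gives the uniform law. This proves $\E[Q_\tau\mid\theta_\tau]=F_{\theta_\tau}$.

For the second identity, suppose first that $t<L-1$. Then $Q_\tau$ is a function of $C_{\tau+1}$ and $a^j$, which are independent. It differs from $F_{\theta_{\tau+1}}$ only in block $j$, where it uses $(v^\tau,\xi_\tau)$ in place of $(v^{\tau+1},\xi_{\tau+1})$. Lemma \ref{lem}(a), applied conditionally on $C_{\tau+1}$, gives the identity.

Suppose now that $t=L-1$. The parameter $\theta_{\tau+1}$ involves neither $a^j$ nor the shifts with second index $j$. These variables enter $Q_\tau$ only through block $j$, and we average them out first.

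The word $v^\tau$ does not involve $a^j$. So, by Lemma \ref{lem}(a), averaging over $a^j$ turns $\mu(v^\tau,\xi_\tau,z)$ into the nonrandom law $\E\mu(\emptyset,a^j,z)$. Averaging next over the shifts makes block $j$ uniform. This agrees with $F_{\theta_{\tau+1}}$: there the same block has number $j+J+1$, and none of its shifts is known at time $\tau+1$.

The resulting measure is a function of the independent variables $C_{\tau+1}$ and $a^{j+1}$. It differs from $F_{\theta_{\tau+1}}$ only in block $j+1$, where it uses $(\emptyset,a^{j+1})$ in place of $(v^{\tau+1},\xi_{\tau+1})$. Another application of Lemma \ref{lem}(a) proves the identity.

\medskip
\textit{Step 4: separation.} Let $\theta=(C,\xi)$ and $\theta'$ be distinct parameters, and let $v$ be the word of $C$. Fix $s$ and consider the block to which the first line of (\ref{F}) applies for $\theta$. Under $F_\theta$ its conditional law is $\mu(v,\xi,z)\oplus u$. Under $F_{\theta'}$ it is either uniform or of the form $\mu(v',\xi',z)\oplus u'$, with $v',\xi',u'$ not depending on $z$.

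If $v'=v$, then $v'$ is not empty, so it is the word of the record of $\theta'$. The two records then coincide, whence $u'=u$ and $\xi'\ne\xi$. Thus Lemma \ref{lem}(b) or (c) applies in every case.

The affinity of two product laws is at most that of any one pair of factors. Averaging over $z$ and summing over $s$, we find that the affinity of $P_\theta$ and $P_{\theta'}$ is at most
\[
\gamma\sum_s\sqrt{P_\theta(s)P_{\theta'}(s)}\le\gamma .
\]

\medskip
\textit{Step 5: the densities.} Identify the points of $\Omega$ with subintervals of $[0,1]$ of equal length. By the size of (\ref{set}),
\[
p_\theta\le2\,(q^m\nu^h)^{J+1}.
\]
Using (\ref{gamma}), fix $\eta>0$, independent of $L$, with $\gamma+2\sqrt\eta+\eta\le e^{-\kappa/2}$. Replace each of $P_\theta,F_\theta,Q_\tau,H_\tau$ by its mixture with the uniform law, with weight $\eta$ on the latter.

This operation is affine, so (\ref{cycle}) and (\ref{contam}) persist. The upper bound on the densities is unchanged, and they are now at least $\eta$. By subadditivity of the square root, the affinities are at most $\gamma+2\sqrt\eta+\eta$.

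Given a large $B$, take the largest $L$ with $2(q^m\nu^{cJ+L})^{J+1}\le B$. The model then belongs to $\mathcal M(B,\kappa)$ and has a $(1/k)$-cycle, where
\[
\frac1k=\frac1{JL}\sim\frac{(1+1/J)\ln\nu}{\ln B}.
\]
This is eventually less than $\kappa'/\ln B$. Theorem \ref{thcycle} completes the proof. \hfill$\square$

\medskip
In this model the ordinary maximum likelihood estimator is almost optimal. Jensen's inequality gives $\int p_\theta\ln(p_\theta/p_{\theta'})\ge\kappa$. So, by (\ref{DK}), its breakdown point is at least $\kappa/(\kappa+\ln(B/\eta))\sim\kappa/\ln B$, and $\kappa'$ may be taken as close to $\kappa$ as we wish.

\subsection{Optimal breakdown points}

\begin{theorem}\label{thmain}
\textup{(a)} For every $\kappa\ge\ln2$,
\[
\lim_{B\to\infty}\ (\ln B)\inf_{\mathcal P\in\mathcal M(B,\kappa)}\ \sup_{\mathfrak D}\ \eps^*(\mathfrak D,\mathcal P)=\kappa,
\]
where $\mathfrak D$ ranges over all decomposable pseudodistances on $\mathcal P$. The same limit is obtained with $\mathfrak K_{1/\ln B}$ alone.

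\noindent\textup{(b)} For every $\kappa>0$,
\[
\lim_{B\to\infty}\ (\ln B)\inf_{\mathcal P\in\mathcal M(B,\kappa)}\ \sup_{\alpha\ge0}\ \eps^*(\mathfrak R_\alpha,\mathcal P)=\frac\kappa e .
\]
The same limit is obtained with $\alpha=1/\ln B$ alone, and also when the supremum is extended to all power criteria.
\end{theorem}

\textit{Proof.} The lower bounds are in Theorem \ref{thlower}. For the upper bounds, let $\kappa'\downarrow\kappa$ in Theorems \ref{thmodel} and \ref{thpower}. \hfill$\square$

\medskip
For $0<\kappa<\ln2$, the lower and upper limits in (a) lie between $\kappa$ and $\ln2$, since $\mathcal M(B,\ln2)\subset\mathcal M(B,\kappa)$. We have not determined the constant in that range.

Without a common bound on the densities, no positive guarantee remains.

\begin{theorem}
For every $\kappa>0$ there is a countable model on $[0,1]$, with positive densities and pairwise affinities at most $e^{-\kappa/2}$, in which every decomposable pseudodistance has $\eps^*=0$.
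\end{theorem}

\textit{Proof.} Fix $\kappa_1>\max(\kappa,\ln2)$. Theorem \ref{thmodel} gives finite models with affinities at most $e^{-\kappa_1/2}$ and with $\eps_i$-cycles, where $\eps_i\to0$. Move them affinely onto disjoint subintervals of $[0,1]$ and take their union. Then mix every law with the uniform law on $[0,1]$, using one weight $\eta>0$ such that $e^{-\kappa_1/2}+2\sqrt\eta+\eta\le e^{-\kappa/2}$. As in Step 5, the affinities satisfy the required bound and all the cycles persist. Theorem \ref{thcycle} applies to each of them. \hfill$\square$

\medskip
Here the parameter at which the estimator fails depends on the contamination level. For large $\kappa$, pairwise tests at the population level identify every parameter of the same model under almost $50\%$ contamination.

\section{Transformations of the observations in smooth models}

Broniatowski, Toma and Vajda (2011) note that, for $\alpha>0$, their estimators are in general not equivariant under invertible transformations of the observations. We show that the gain in gross error sensitivity over maximum likelihood necessarily depends on how the observations are recorded. The proof averages over a group, as in the Hunt--Stein argument.

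Consider a one-parameter model on an interval of the line. Fix $\theta_0$ at which the density is positive and the score has mean zero and variance $I\in(0,\infty)$. Apply the distribution function of $P_{\theta_0}$ to the observations. Then $P_{\theta_0}$ becomes uniform, and the score becomes an element $w$ of the space $L_2^0$ of square integrable functions on $[0,1)$ with mean zero.

Let $T$ be an interval exchange, that is, a bijection of $[0,1)$ that translates each of finitely many subintervals. After the further transformation $T^{-1}$, the law at $\theta_0$ is still uniform and the score is $U_Tw:=w\circ T$.

Let the pseudodistance be given by one rule $p\mapsto\rho_p$ for all densities. We make the following differentiability assumption.

\medskip
\noindent(D) \textit{There is a bounded linear operator $\Lambda$ on $L_2^0$ such that, in each transformed model, with score $v=U_Tw$, we have $\langle v,\Lambda v\rangle>0$ and the influence function at $\theta_0$ equals $\Lambda v/\langle v,\Lambda v\rangle$ almost everywhere.}

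\medskip
This is the usual formula for the influence function of an M-estimator (see Dawid et al.\ (2016)), with $\Lambda$ the derivative of $p\mapsto-\rho_p$ at the uniform density. For $\mathfrak R_\alpha$, the operator $\Lambda$ is a multiple of the identity. For nonlocal criteria, such as kernel scores, it is an integral operator. Let $\gamma^*(T)$ denote the essential supremum of the absolute influence function in the transformed model.

\begin{theorem}
Under assumption \textup{(D)},
\[
\sup_T\gamma^*(T)\ge\frac{\|w\|_\infty}{I}.
\]
The right side, which may be infinite, is the gross error sensitivity of the maximum likelihood estimator in each of the transformed models.
\end{theorem}

\textit{Proof.} Suppose that $\gamma^*(T)\le\Gamma<\infty$ for all $T$. Divide $[0,1)$ into $n$ equal cells. Consider the compact group of exchanges that permute the cells and rotate each cell modulo its length. Let $T$ have the Haar distribution on this group, and put
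\[
\bar\Lambda=\E[U_T^{-1}\Lambda U_T],\qquad\psi=\bar\Lambda w,\qquad
\beta=\langle w,\psi\rangle=\E\langle U_Tw,\Lambda U_Tw\rangle>0 .
\]
By (D), $|U_T^{-1}\Lambda U_Tw|\le\Gamma\langle U_Tw,\Lambda U_Tw\rangle$ almost everywhere. Averaging gives $\|\psi\|_\infty\le\Gamma\beta$.

The operator $\bar\Lambda$ commutes with the group. It therefore commutes with the operator $\Pi$ that averages over each cell, since $\Pi$ is the mean of the rotations. On the mean zero functions that are constant on the cells, $\bar\Lambda$ commutes with all permutations of the cells, and so it is a scalar $\lambda$. Thus $\Pi\psi=\lambda\Pi w$ and $|\lambda|\,\|\Pi w\|_\infty\le\Gamma\beta$. For large $n$ we have $\Pi w\ne0$, and
\[
\beta=\lambda\|\Pi w\|_2^2+\langle w-\Pi w,\psi\rangle
\le\Gamma\beta\Bigl(\frac{\|\Pi w\|_2^2}{\|\Pi w\|_\infty}+\|w-\Pi w\|_1\Bigr).
\]
Divide by $\beta$ and let $n\to\infty$ along the powers of $2$. Then $\Pi w\to w$ in $L_2$ and almost everywhere, and $\|\Pi w\|_\infty\to\|w\|_\infty$. We obtain $1\le\Gamma I/\|w\|_\infty$, which proves the claim. \hfill$\square$

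\medskip
The scores of the normal location, normal scale and exponential models are unbounded. In these three examples of Broniatowski, Toma and Vajda (2011), every pseudodistance satisfying (D) therefore has an arbitrarily large gross error sensitivity at $\theta_0$ after a suitable invertible transformation of the observations.

\section*{References}
\begin{description}
\item Abbe, E. and Zheng, L. (2010). Linear universal decoding for compound channels. \textit{IEEE Trans. Inform. Theory} 56, 5999--6013.
\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \textit{Invent. Math.} 207, 425--517.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \textit{Biometrika} 85, 549--559.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
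\item Broniatowski, M., Toma, A. and Vajda, I. (2011). Decomposable pseudodistances and applications in statistical estimation. arXiv:1104.1541.
\item Carter, J. L. and Wegman, M. N. (1979). Universal classes of hash functions. \textit{J. Comput. System Sci.} 18, 143--154.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textit{Ann. Statist.} 46, 1932--1960.
\item Dawid, A. P., Musio, M. and Ventura, L. (2016). Minimum scoring rule inference. \textit{Scand. J. Statist.} 43, 123--138.
\item Devroye, L. and Lugosi, G. (2001). \textit{Combinatorial Methods in Density Estimation.} Springer.
\item Dimitriadis, T., Fissler, T. and Ziegel, J. (2020). The efficiency gap. arXiv:2010.14146.
\item Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \textit{J. Multivariate Anal.} 99, 2053--2081.
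\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \textit{J. Amer. Statist. Assoc.} 102, 359--378.
\item Huber, P. J. (1965). A robust version of the probability ratio test. \textit{Ann. Math. Statist.} 36, 1753--1758.
\item Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \textit{Biometrika} 88, 865--873.
\item Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. \textit{Bernoulli} 20, 2278--2304.
\item Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. \textit{Ann. Statist.} 4, 51--67.
\item Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. \textit{Pacific J. Math.} 17, 497--510.
\item Roy, S., Sarkar, A., Ghosh, A. and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.
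\item Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} 13, 768--774.
\end{description}

\end{document}
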